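# Finding Approximate Local Minima without Friction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Allen-Zhu, Bullins, Hazan and Ma proved that an $\varepsilon$-approximate local minimum of an average of $n$ smooth non-convex functions can be found with $\tilde O(n\varepsilon^{-3/2}+n^{3/4}\varepsilon^{-7/4})$ component gradients and Hessian-vector products. We give a short, self-contained proof of their theorem, including its dependence on the smoothness parameters. Our algorithm releases a frictionless particle in the local quadratic model and checks whether it leaves a ball. The analysis needs no cubic subproblem, no eigenvector routine, and no convergence theorem for an accelerated method.

# 1 Introduction

A point with a small gradient may be a saddle point, so in non-convex optimization one also asks for an almost positive semidefinite Hessian. For a function $f$ with $L$-Lipschitz Hessian, $x$ is called an *$\varepsilon$-approximate local minimum* [19] if

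$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad \nabla^2 f(x)\succeq-\sqrt{L\varepsilon}\,\mathbf I. \tag{1.1}$$

In machine learning the objective is typically an average over $n$ examples,

$$f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1.2}$$

Gradient descent meets the first half of (1.1) after $O(\varepsilon^{-2})$ passes over the data. Agarwal *et al.* [1] showed that both halves can be met sooner.

**Theorem** ([1], informal). *An $\varepsilon$-approximate local minimum can be found using $\tilde O(\varepsilon^{-3/2})$ gradients of $f$, together with*

$$\tilde O\Big(\frac1{\varepsilon^{7/4}}\Big)\text{ products }\nabla^2 f(x)v\qquad\text{or}\qquad \tilde O\Big(\frac n{\varepsilon^{3/2}}+\frac{n^{3/4}}{\varepsilon^{7/4}}\Big)\text{ products }\nabla^2f_i(x)v .$$

We prove the full version of this statement, Theorem 1 below, by replacing their algorithm FastCubic with one that is easier to analyze. The proof consists of three short calculations on one linear recurrence and a one-step estimate for stochastic gradient descent. Table 1 lists what other proofs take as given.

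| Proof | Gives the $n^{3/4}$ bound | Convergence results it builds on |
|---|---|---|
| FastCubic [1, 26] | yes | accelerated linear solvers; shift-and-invert PCA |
| Carmon *et al.* [6] | no | accelerated gradient descent; Lanczos |
| finite-sum version of [6], see [3] | yes | accelerated SVRG; shift-and-invert PCA |
| Newton-CG [7, 20] | no | conjugate gradients; Lanczos |
| restarted momentum [17] | no | saddle-point analysis following [15] |
| **this paper** | **yes** | **none** |

Table 1: Proofs of the $\varepsilon^{-7/4}$ rate for approximate local minima.

## 1.1 Related work

**Proofs that Compute an Eigenvector.** FastCubic approximately minimizes the cubic model of Nesterov and Polyak [19]. This involves characterizing the minimizer, searching for its multiplier, and treating a degenerate case separately. Zhou [26] recently extended the method to averaged smoothness and proved a matching lower bound there at high accuracy.

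The shortest earlier route we know avoids the cubic model. It alternates between negative-curvature steps and regularized convex subproblems [6, 7, 20]. Its outer argument is simple, but the rate comes from two imported theorems, one on eigenvectors and one on accelerated convex minimization. For finite sums, these are the analyses of shift-and-invert PCA and of accelerated SVRG with non-convex components [2, 13, 21]. We borrow the regularized model from this line of work and need neither theorem.

**Proofs that Use a Perturbation.** Jin *et al.* [15] escape saddle points by perturbing accelerated gradient descent. Li and Lin [17] give an elementary analysis of momentum methods that restart after moving far and otherwise output an average. Our subroutine has the same two outcomes, and stopping at the boundary of a ball goes back at least to Steihaug [22]. The methods of [15, 17] use only gradients, but they do not address finite sums. Perturbing the linear term of a quadratic model is an idea of Carmon and Duchi [5]. Dragomir *et al.* [9] randomize truncated conjugate gradients to avoid eigenvector computations when critical points are non-degenerate.

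**Frictionless Dynamics.** Hamiltonian flow started from rest has been used for convex minimization in [12, 23, 24]. Diakonikolas and Jordan [8] observed that gradients average out along conservative trajectories. Closest to our argument is the work of X. Wang *et al.* [25], who obtain accelerated rates for convex functions from the same linearly weighted average that we use. We apply this average to an *indefinite quadratic*, where a single trajectory supplies descent, a small gradient and a curvature test.

## 1.2 Our Techniques

Fix a scale $\lambda$ and the radius $r=\lambda/L$. Let $q$ be the quadratic Taylor model of $f(x+h)-f(x)$, plus $\frac\lambda2\|h\|^2$, plus a small random linear term. Picture a particle of mass $\mu$ released at the origin, so that $\mu\ddot h=-\nabla q(h)$. The proof is a discrete version of four observations.

The *first observation* is that energy is conserved, so $q(h)\le0$ at all times. If the particle reaches distance $r$, the regularizer turns this into a decrease of $\Omega(\lambda r^2)$ in $f$.

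The *second observation* is that $\mu h(T)=-\int_0^T(T-t)\nabla q(h(t))\,dt$. If the particle stays within distance $r$, then, because $\nabla q$ is affine, its weighted average position has model gradient at most $2\mu r/T^2$. This is $O(\lambda r)$ already at time $T=\sqrt{\mu/\lambda}$, which is the accelerated rate.

The *third observation* is that curvature below $-\lambda$ in $q$ repels the particle like $e^{t\sqrt{\lambda/\mu}}$. Staying in the ball for a logarithmic factor longer therefore rules out such curvature.

The *fourth observation* is that the implicit midpoint rule preserves all three facts. (Its conservation of quadratic invariants is classical [14].) Each step solves a linear system shifted by about $\mu$. For $\mu\approx L_2/\sqrt n+\lambda$, where $L_2$ bounds the Hessians, plain SVRG does this with $\tilde O(n)$ products. Multiplying by $\sqrt{\mu/\lambda}$ gives the factor $n^{3/4}$. This choice of shift is familiar from proximal acceleration [11, 13, 18].

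# 2 Preliminaries and Main Theorem

Norms are Euclidean for vectors and spectral for matrices. Throughout, $f:\mathbb R^d\to\mathbb R$ is bounded below and satisfies

$$\|\nabla^2f(x)\|\le L_2,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\text{for all }x,y. \tag{2.1}$$

With $g=\nabla f(x)$ and $\mathbf H=\nabla^2f(x)$, Taylor's theorem gives

$$f(x+s)-f(x)\le g^\top s+\tfrac12s^\top\mathbf Hs+\tfrac L6\|s\|^3,\qquad \|\nabla f(x+s)-g-\mathbf Hs\|\le\tfrac L2\|s\|^2. \tag{2.2}$$

**Definition 2.1.** *One gradient of $f$ costs time $\mathbb T_g$, and one product $\nabla^2f(x)v$ costs $\mathbb T_h$. In the* finite-sum setting, *$f$ has the form (1.2) with $\|\nabla^2f_i(x)\|\le L_2$ for all $i$ and $x$, and one product $\nabla^2f_i(x)v$ costs $\mathbb T_{h,1}$.*

Arithmetic is exact and each of these costs is $\Omega(d)$. The components need not be convex or have Lipschitz Hessians. A general $f$ is a finite sum with $n=1$, so one argument covers both settings.

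## 2.1 Main Result

> **Theorem 1** ([1]). *Let $\varepsilon>0$, $p\in(0,1)$ and $D\triangleq\max\{f(x_0)-\inf f,\ \varepsilon^{3/2}/\sqrt L\}$. There is a randomized algorithm which, started at $x_0$, with probability at least $1-p$ returns a point satisfying (1.1) in time*
>
> - $\tilde O\Big(\frac{D\sqrt L}{\varepsilon^{3/2}}\,\mathbb T_g+\frac{DL^{1/4}\sqrt{L_2}}{\varepsilon^{7/4}}\,\mathbb T_h\Big)$ *in general, and*
> - $\tilde O\Big(\frac{D\sqrt L}{\varepsilon^{3/2}}\,(\mathbb T_g+n\mathbb T_{h,1})+\frac{Dn^{3/4}L^{1/4}\sqrt{L_2}}{\varepsilon^{7/4}}\,\mathbb T_{h,1}\Big)$ *in the finite-sum setting.*
>
> *The algorithm does not need to know $D$. The hidden factors are polylogarithmic in $L,L_2,1/\varepsilon,d,D$ and $1/p$.*

We have spelled out two conventions that are implicit in [1]. The maximum in $D$ says that at least one iteration is paid for. The logarithms of $D$ and $1/p$ pay for a union bound over the randomized calls. The cost of a single call, given in Theorem 2-c, does not involve $D$. The logarithm of $\max_x\|\nabla f(x)\|$ that appears in [1] is not needed.

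# 3 Our Frictionless Algorithm

The work is done by a subroutine Roll, which simulates the particle at scale $\lambda$ and reports whether it *exits* the ball or *stays* in it.

> **Theorem 2** (Guarantees of Roll). *Let $\lambda>0$ and $p\in(0,1)$, and suppose $\nabla^2f(x)\succeq-4\lambda\mathbf I$. With probability at least $1-2p$, the call* Roll$(x,\lambda,p)$ *returns a flag and a vector $s$ with $\|s\|\le\lambda/L$, and the following hold.*
>
> (a) *If the flag is* exit, *then $f(x+s)\le f(x)-\frac{\lambda^3}{6L^2}$.*
>
> (b) *If the flag is* stay, *then $\|\nabla f(x+s)\|\le\frac{3\lambda^2}L$ and $\nabla^2f(x)\succeq-2\lambda\mathbf I$.*
>
> (c) *The call takes time $\mathbb T_g+\tilde O\big(n+n^{3/4}\sqrt{L_2/\lambda}\big)\cdot\mathbb T_{h,1}$, where the hidden factors are polylogarithmic in $d$, $1/p$, $L_2/\lambda$ and $L\|\nabla f(x)\|/\lambda^2$.*

The curvature bound in (b) is exactly the hypothesis at scale $\lambda/2$. So we can adjust $\lambda$ as one adjusts a trust-region radius.

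---
**Algorithm 1** Frictionless$(f,x_0,\varepsilon,p)$

1. $\delta\leftarrow\sqrt{L\varepsilon}/3$; $\ x\leftarrow x_0$; $\ \lambda\leftarrow2^J\delta$, where $J\ge0$ is the least integer with $2^J\delta\ge L_2$.
2. **for** $t=1,2,\dots$ **do**
3. $\quad(\text{flag},s)\leftarrow$ Roll$(x,\lambda,p/(4t^2))$.
4. $\quad$**if** flag = exit **then** $x\leftarrow x+s$ and $\lambda\leftarrow2\lambda$
5. $\quad$**else if** $\lambda>\delta$ **then** $\lambda\leftarrow\lambda/2$
6. $\quad$**else return** $x+s$.
---

**Roadmap.** Section 4 deduces Theorem 1 from Theorem 2. Section 5 proves the first three observations for any approximate solution of the equations of motion. Section 6 computes such a solution and completes the proof of Theorem 2.

# 4 From Theorem 2 to Theorem 1

*Proof of Theorem 1.* The hypothesis $\nabla^2f(x)\succeq-4\lambda\mathbf I$ holds at the start, and each successful call preserves it. After an exit, (2.1) shows that the new Hessian is at least $-5\lambda\mathbf I\succeq-4(2\lambda)\mathbf I$. After a stay, Theorem 2-b applies. Hence the probability that some call fails is at most $\sum_t 2p/(4t^2)<p$. Assume that none does.

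The scale $\lambda$ always lies in $\{\delta,2\delta,4\delta,\dots\}$, and it equals $\delta$ on Line 6. By Theorem 2-b and (2.1), the output satisfies

$$\|\nabla f(x+s)\|\le3\delta^2/L\le\varepsilon,\qquad\nabla^2f(x+s)\succeq-3\delta\mathbf I=-\sqrt{L\varepsilon}\,\mathbf I .$$

Let $N\triangleq D\sqrt L/\varepsilon^{3/2}\ge1$. Each exit lowers $f$ by at least $\delta^3/(6L^2)$, so there are at most $162N$ exits. Halvings outnumber exits by at most $J$, so there are at most $324N+J+1$ calls. Since $f$ never increases, every call has $\|\nabla f(x)\|^2\le2L_2(f(x)-\inf f)\le2L_2D$. By Theorem 2-c and $\lambda\ge\delta$, the total time is

$$\tilde O\Big(N\,\mathbb T_g+N\Big(n+\frac{n^{3/4}\sqrt{L_2}}{(L\varepsilon)^{1/4}}\Big)\mathbb T_{h,1}\Big).$$

This is the second bound. Taking $n=1$ gives the first bound when $L_2\ge\sqrt{L\varepsilon}$. When $L_2<\sqrt{L\varepsilon}$, the curvature condition in (1.1) holds everywhere, and gradient descent gives the first bound using at most $1+2DL_2/\varepsilon^2\le3N$ gradients. □

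# 5 Three Lemmas for Theorem 2-a and 2-b

Fix $x,\lambda,p$ as in Theorem 2, and write $g=\nabla f(x)$ and $\mathbf H=\nabla^2f(x)$. The parameters are

$$r\triangleq\frac\lambda L,\qquad\mu\triangleq\frac{L_2}{\sqrt n}+3\lambda,\qquad\kappa\triangleq\frac\mu\lambda,\qquad K\triangleq\Big\lceil4\sqrt\kappa\,\ln\frac{20d\kappa}p\Big\rceil,\qquad\tau\triangleq\frac{p\lambda r}{24dK}. \tag{5.1}$$

Given a perturbation $\xi$ with $\|\xi\|\le\lambda r/12$, the model is

$$q(h)\triangleq\tilde g^\top h+\tfrac12h^\top\mathbf Ah,\qquad\text{where }\tilde g\triangleq g+\xi\text{ and }\mathbf A\triangleq\mathbf H+\lambda\mathbf I. \tag{5.2}$$

**Definition 5.1.** *A* trajectory *is a sequence $(h_j,v_j)$ with $h_0=v_0=0$ and*

$$h_{j+1}-h_j=v_j+v_{j+1},\qquad\mu(v_j-v_{j+1})=\nabla q(m_j)+e_j, \tag{5.3}$$

*where $m_j\triangleq\frac12(h_j+h_{j+1})$ and the errors $e_j$ are arbitrary vectors of norm at most $\tau$. It* exits *at the first $k\le K$ with $\|h_k\|>r$, and ends there. If there is no such $k$, it ends at step $K$ and is said to* stay.

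**Main Lemma 1** (Energy). *Suppose a trajectory exits at step $k$. Let $s=\pm r h_k/\|h_k\|$, with the sign chosen so that $\tilde g^\top s\le0$. Then $f(x+s)\le f(x)-\lambda r^2/6$.*

*Proof.* Since $q$ is quadratic, (5.3) gives

$$q(h_{j+1})-q(h_j)=\nabla q(m_j)^\top(h_{j+1}-h_j)=\mu\|v_j\|^2-\mu\|v_{j+1}\|^2-e_j^\top(h_{j+1}-h_j).$$

Summing over $j<k$ and using $\|h_j\|\le\|h_k\|$, we get $q(h_k)\le2K\tau\|h_k\|$.

Let $\gamma=r/\|h_k\|<1$. Then $\tilde g^\top s=-\gamma|\tilde g^\top h_k|\le\gamma^2\tilde g^\top h_k$, so $q(s)\le\gamma^2q(h_k)\le2K\tau r\le\lambda r^2/12$. By (2.2) and $Lr=\lambda$,

$$f(x+s)-f(x)\le q(s)-\xi^\top s-\frac{\lambda r^2}2+\frac{Lr^3}6\le\Big(\frac1{12}+\frac1{12}-\frac12+\frac16\Big)\lambda r^2=-\frac{\lambda r^2}6.\qquad\square$$

**Main Lemma 2** (Averaging). *Suppose a trajectory stays. Let $s=\sum_{i=0}^{K-1}\alpha_im_i$ with $\alpha_i\triangleq\frac{2(K-i)-1}{K^2}$. Then $\|s\|\le r$ and $\|\nabla f(x+s)\|\le3\lambda r$.*

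*Proof.* The weights are positive and sum to one, so $\|s\|\le r$. By (5.3) we have $\mu v_j=-\sum_{i<j}(\nabla q(m_i)+e_i)$. Since $\nabla q$ is affine,

$$\frac{\mu h_K}{K^2}=\frac\mu{K^2}\sum_{j<K}(v_j+v_{j+1})=-\sum_{i<K}\alpha_i\big(\nabla q(m_i)+e_i\big)=-\nabla q(s)-\sum_{i<K}\alpha_ie_i .$$

As $K^2\ge\kappa$, this gives $\|\nabla q(s)\|\le\lambda r+\tau$. By (2.2),

$$\|\nabla f(x+s)\|\le\|\nabla q(s)\|+\|\xi\|+\lambda r+\frac{Lr^2}2\le\Big(1+\frac1{24}+\frac1{12}+1+\frac12\Big)\lambda r\le3\lambda r.\qquad\square$$

For the third lemma and for the running time, note that the first equation of (5.3) implies

$$\|v_j\|\le2jr\le 2Kr\qquad\text{whenever }\|h_0\|,\dots,\|h_j\|\le r. \tag{5.4}$$

**Main Lemma 3** (Instability). *Suppose $\mathbf H$ has a unit eigenvector $u$ with eigenvalue in $[-4\lambda,-2\lambda)$, and $|u^\top\tilde g|\ge2\tau$. Then every trajectory exits.*

*Proof.* Suppose a trajectory stays. Replacing $u$ by $-u$ if necessary, assume $u^\top\tilde g\ge2\tau$. We have $\mathbf Au=-au$ with $\lambda<a\le3\lambda\le\mu$. Put $\theta=\sqrt{a/(2\mu)}\le1/\sqrt2$ and follow the scalar

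$$y_j\triangleq\tau-u^\top(a\,h_j+2\mu\theta\,v_j).$$

Using (5.3) and then $a=2\mu\theta^2$,

$$\begin{aligned}y_{j+1}-y_j&=-a\,u^\top(v_j+v_{j+1})-\theta a\,u^\top(h_j+h_{j+1})+2\theta\,u^\top(\tilde g+e_j)\\&=\theta(y_j+y_{j+1})+2\theta\big(u^\top(\tilde g+e_j)-\tau\big)\ \ge\ \theta(y_j+y_{j+1}).\end{aligned}$$

Since $y_0=\tau$ and $\frac{1+\theta}{1-\theta}\ge e^{2\theta}\ge e^{1/\sqrt\kappa}$, we obtain $y_K\ge\tau e^T$, where $T\triangleq K/\sqrt\kappa$.

On the other hand, (5.4) gives $y_K\le\tau+\mu r+2\sqrt2K\mu r\le5K\mu r$. As $T^2\le3e^{T/2}$ for all $T\ge0$,

$$e^T\le\frac{5K\mu r}\tau=\frac{120\,d\kappa^2T^2}p\le\frac{360\,d\kappa^2}p\,e^{T/2}.$$

But the choice of $K$ ensures $e^{T/2}\ge(20d\kappa/p)^2>360d\kappa^2/p$, a contradiction. □

# 6 Algorithms for Theorem 2

It remains to compute a trajectory. In terms of the half-step $w_j=m_j-h_j$, the equations (5.3) form one linear system with matrix $\mathbf A+2\mu\mathbf I$.

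---
**Algorithm 2** Roll$(x,\lambda,p)$

1. Set the parameters (5.1). Draw $\xi$ uniformly from $[-\sigma,\sigma]^d$, where $\sigma=\frac{\lambda r}{12\sqrt d}$.
2. Define $q$ by (5.2), and set $h_0\leftarrow0$, $v_0\leftarrow0$.
3. **for** $j=0$ **to** $K-1$ **do**
4. $\quad w_j\leftarrow$ Solve$\big(\mathbf A+2\mu\mathbf I,\ 2\mu v_j-\nabla q(h_j),\ \tau\big)$.
5. $\quad h_{j+1}\leftarrow h_j+2w_j$; $\ v_{j+1}\leftarrow2w_j-v_j$.
6. $\quad$**if** $\|h_{j+1}\|>r$ **then return** (exit, the vector $s$ of Main Lemma 1).
7. **return** (stay, the vector $s$ of Main Lemma 2).
---

The solver is unaccelerated SVRG [16] written for a linear system. Its convergence for non-convex components is known [4, 13, 21], and we include the short proof.

---
**Algorithm 3** Solve$(\mathbf B,b,\tau)$, for $\mathbf B=\frac1n\sum_i\mathbf B_i\succeq\mu\mathbf I$

1. $w\leftarrow0$; $\ \eta\leftarrow1/(72n\mu)$.
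2. **while** the residual $\rho\leftarrow b-\mathbf Bw$ has $\|\rho\|>\tau$ **do**
3. $\quad z\leftarrow0$.
4. $\quad$**repeat** $144n$ times: draw $i$ uniformly from $[n]$ and set $z\leftarrow z-\eta(\mathbf B_iz-\rho)$.
5. $\quad w\leftarrow w+z$.
6. **return** $w$.
---

**Lemma 6.1.** *Suppose $\mathbf B\succeq\mu\mathbf I$ and $\frac1n\sum_i\|\mathbf B_iz\|^2\le9n\mu^2\|z\|^2$ for all $z$. With probability at least $1-p'$,* Solve *stops within $O\big(\log(2+\frac{\|\mathbf B\|\|b\|}{\mu\tau p'})\big)$ rounds of its while loop, each using $O(n)$ products with the $\mathbf B_i$.*

*Proof.* Fix a round, and let $z^*=\mathbf B^{-1}\rho=\mathbf B^{-1}b-w$ and $\Delta=z-z^*$. The direction $\mathbf B_iz-\rho=\mathbf B_i\Delta+(\mathbf B_i-\mathbf B)z^*$ has mean $\mathbf B\Delta$. Since a variance is at most the second moment, its mean squared norm is at most $18n\mu^2(\|\Delta\|^2+\|z^*\|^2)$. As $18n\mu^2\eta^2=\eta\mu/4$, one step gives

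$$\mathbb E\|\Delta_{\rm new}\|^2\le(1-2\eta\mu)\|\Delta\|^2+\frac{\eta\mu}4\big(\|\Delta\|^2+\|z^*\|^2\big)\le(1-\eta\mu)\|\Delta\|^2+\frac{\eta\mu}4\|z^*\|^2 .$$

Initially $\Delta=-z^*$, so after $144n=2/(\eta\mu)$ steps we have $\mathbb E\|\Delta\|^2\le(e^{-2}+\frac14)\|z^*\|^2\le\frac12\|z^*\|^2$. Thus each round at least halves $\mathbb E\|w-\mathbf B^{-1}b\|^2$. If we ignore the stopping test, then after $k$ rounds $\mathbb E\|\rho\|^2\le2^{-k}(\|\mathbf B\|\|b\|/\mu)^2$. Markov's inequality completes the proof. □

**Final Proof of Theorem 2.** Let $e_j=2\mu v_j-\nabla q(h_j)-(\mathbf A+2\mu\mathbf I)w_j$ be the residual on Line 4 of Roll. Then $\|e_j\|\le\tau$, and Line 5 gives

$$h_{j+1}-h_j=v_j+v_{j+1},\qquad\nabla q(m_j)+e_j=2\mu(v_j-w_j)=\mu(v_j-v_{j+1}).$$

Also $\|\xi\|\le\sigma\sqrt d=\lambda r/12$. So Roll computes a trajectory, and Main Lemmas 1 and 2 give $\|s\|\le\lambda/L$, part (a), and the gradient bound in (b).

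For the curvature bound, suppose $\lambda_{\min}(\mathbf H)<-2\lambda$, and fix a corresponding unit eigenvector $u$ before $\xi$ is drawn. Some coordinate has $|u_i|\ge1/\sqrt d$. Conditioned on the other coordinates of $\xi$, the number $u^\top\tilde g$ is uniform on an interval of length at least $2\sigma/\sqrt d=\lambda r/(6d)$. Hence

$$\Pr\big[|u^\top\tilde g|<2\tau\big]\le\frac{24d\tau}{\lambda r}\le p .$$

Outside this event, Main Lemma 3 shows that Roll cannot report stay. This proves (b).

For (c), take $\mathbf B_i=\nabla^2f_i(x)+(\lambda+2\mu)\mathbf I$. Lemma 6.1 applies because

$$\mathbf B\succeq(2\mu-3\lambda)\mathbf I\succeq\mu\mathbf I\qquad\text{and}\qquad\|\mathbf B_i\|\le L_2+\lambda+2\mu\le3\sqrt n\,\mu .$$

We have $\|\mathbf B\|/\mu\le3+L_2/\lambda$, and by (5.4) every right-hand side $b=2\mu v_j-\nabla q(h_j)$ satisfies

$$\frac{\|b\|}\tau\le\frac{24dK}p\Big(4K\kappa+\frac{L\|g\|}{\lambda^2}+\frac{L_2}\lambda+2\Big).$$

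Take $p'=p/K$. Then with probability at least $1-p$, each of the at most $K$ steps costs $\tilde O(n)\cdot\mathbb T_{h,1}$. Finally,

$$nK=\tilde O(n\sqrt\kappa)=\tilde O\big(n+n^{3/4}\sqrt{L_2/\lambda}\big).$$

The two failure events have total probability at most $2p$. □

**Remark 6.2.** The bound on the individual Hessians was used only to check the second-moment hypothesis of Lemma 6.1. By Minkowski's inequality, the weaker condition $\frac1n\sum_i(\nabla^2f_i(x))^2\preceq L_2^2\mathbf I$ suffices. The same proof therefore gives Zhou's upper bound under averaged smoothness [26, Theorem 2].
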